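\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\Nup}{N_{\uparrow}}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\QSTAB}{\operatorname{QSTAB}}
\newcommand{\FRAC}{\operatorname{FRAC}}
\newcommand{\NOD}{\operatorname{NOD}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\below}{\sqsubseteq}

\title{The Price of Omitting the Multipliers $1-x_i$\\ from the Lov\'asz--Schrijver Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $N_+(\cdot)$ operator of Lov\'asz and Schrijver strengthens a linear formulation by multiplying its inequalities by $x_i$ and by $1-x_i$. Battista, Rossi and Smriglio observed that, for the stable set problem, products of the second kind are hardly ever violated. We ask how much is lost when they are omitted, in one round and along the whole hierarchy. For every packing polytope, the bound after $k$ rounds deteriorates by a factor of at most $\sqrt{1+17k/64}$. For one round this is $9/8$, which is attained. The order $\sqrt{k}$ is optimal, and it remains so if the one-sided operator is granted any prescribed number of additional rounds. Exactness behaves differently: there are graphs $G$ for which one round of $N_+(\cdot)$ turns the clique formulation into the stable set polytope, while the one-sided operator needs $\alpha(G)-1$ rounds, the largest number possible.
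\end{abstract}

\section{Introduction}

The \emph{Stable Set Problem} (SSP) asks for the largest number $\alpha(G)$ of pairwise non-adjacent vertices in a graph $G$. It is a basic example of a \emph{packing problem}
$$\max\{w^\top x : Ax\le b,\ x\in\{0,1\}^n\},\qquad A,b,w\ge 0 .$$
Lov\'asz and Schrijver~\cite{LS} gave a general way to derive semidefinite relaxations of such problems. Their operator $N_+(\cdot)$ multiplies each inequality by $x_i$ and by $1-x_i$, replaces products of variables by the entries of a matrix, and requires this matrix to be positive semidefinite (PSD). For the SSP, one round is at least as strong as the theta bound~\cite{Lo}, although a graph on $n$ vertices may need $n/3$ rounds before the relaxation is exact~\cite{AT25}.

Battista, Rossi and Smriglio~\cite{BRS} applied the operator to formulations of the SSP based on edge, clique and nodal inequalities, and solved the resulting relaxations by cutting planes. For all three, the great majority of the cuts came from the multipliers $x_i$, and on most instances the multipliers $1-x_i$ produced none. They left the explanation open. Their observation suggests studying the \emph{one-sided} operator $\Nup(\cdot)$, which multiplies only by $x_i$, and asking the following question. \emph{By what factor can $k$ rounds of $N_+(\cdot)$ be stronger than $k$ rounds of $\Nup(\cdot)$, and can further one-sided rounds make up the difference?}

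One-sided liftings have appeared before. The contraction lemma of~\cite{LS}, which accounts for the clique, odd-hole, odd-antihole and odd-wheel inequalities, uses only the multipliers $x_i$. Helmberg, Rendl and Weismantel~\cite{HRW} compare such products with weaker representations of a knapsack constraint, and the clique-variable inequalities of Giandomenico et al.~\cite{GLRS} are of the same kind. The copositive hierarchy of de Klerk and Pasechnik~\cite{dKP} also avoids complemented variables, but it is built on a different formulation. The closest study in spirit is that of Goemans and Tun\c{c}el~\cite{GT}, who examine the contribution of another ingredient of $N_+(\cdot)$, the PSD condition. Many other variants of the operator are compared by Au and Tun\c{c}el~\cite{AT16}. We know of no earlier estimate of the contribution of the multipliers $1-x_i$. Note that without the PSD condition they are indispensable. In that case the multipliers $x_i$ leave the edge formulation unchanged, whereas $k\le n-2$ two-sided rounds reduce its value on $K_n$ from $n/2$ to $n/(k+2)$~\cite{LS}.

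In this work we answer the question for packing problems, up to an absolute constant. Let $c(k,r)$ be the least $c$ such that $\Nup^r(P)\subseteq c\cdot N_+^k(P)$ for all packing polytopes $P$, in all dimensions. We prove that $c(1,1)=9/8$ and that
\begin{equation}\label{eq:main}
\frac{\sqrt{k}}{336}\ \le\ c(k,r)\ \le\ \sqrt{1+\frac{17k}{64}}\qquad\text{for all } r\ge k\ge 1 .
\end{equation}
The upper bound is proved in Section~\ref{sec:upper}. We also show there that an omitted product with $1-x_i$, suitably normalized, is violated by at most $x_i/4$, which gives a reason for the behavior reported in~\cite{BRS}. The lower bound is proved in Section~\ref{sec:lower}. It does not depend on $r$, so the multipliers $1-x_i$ cannot be traded for more rounds. Section~\ref{sec:rank} returns to the SSP and gives the largest possible separation between the numbers of rounds that the two operators need to be exact.

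\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $J$ for the all-ones matrix, and $X_i$ for the $i$-th column of a matrix $X$. The average of the coordinates of $x$ indexed by a set $Z$ is $\bar x(Z)$. A \emph{packing set} is a non-empty compact convex set $K\subseteq[0,1]^n$ such that $0\le y\le x\in K$ implies $y\in K$. It can be written as
$$K=\{x\ge0 : a^\top x\le 1 \text{ for all } a\in K^*\},\qquad\text{where } K^*=\{a\ge 0: a^\top x\le1 \text{ for all } x\in K\}.$$

\subsection{The operator and its one-sided version}

A \emph{lifting} of $x\in\mathbb{R}^n$ is a symmetric matrix $X$ with diagonal $x$ such that $X-xx^\top\succeq0$. If a lifting exists, then $x\in[0,1]^n$. Multiplying the inequalities of $K$ by $x_i$ and by $1-x_i$ gives, respectively,
\begin{align}
X_i&\in x_iK, && i\in[n], \label{eq:up}\\
x-X_i&\in(1-x_i)K, && i\in[n]. \label{eq:down}
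\end{align}
The set $N_+(K)$ consists of the points that have a lifting satisfying~\eqref{eq:up} and~\eqref{eq:down}. We define
$$\Nup(K)=\{x : \text{some lifting of $x$ satisfies \eqref{eq:up}}\}.$$
Exponents denote iteration. The contraction lemma of~\cite{LS} holds for $\Nup(\cdot)$.

\begin{lemma}\label{lem:contraction}
Let $a\ge0$ and $b\ge 0$. If $a^\top x\le b$ is valid for $K\cap\{x:x_i=1\}$ for every $i$, then it is valid for $\Nup(K)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:up} we have $a^\top X_i\le bx_i$. Hence
\begin{equation}\label{eq:square}
(a^\top x)^2\le a^\top Xa=\sum_i a_i\,a^\top X_i\le b\,a^\top x ,
\end{equation}
and the claim follows.
\end{proof}

Thus $N_+(K)\subseteq\Nup(K)\subseteq K$ for every packing set $K$. Both operators respect inclusion and keep all $0$-$1$ points. They also map packing sets to packing sets. Indeed, their images are compact and convex, and a coordinate can be set to zero by setting the corresponding row and column of $X$ to zero.

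A \emph{section} of $K$ is obtained by fixing some coordinates to $0$ or $1$ and then deleting them. If $x_i\in\{0,1\}$, the $i$-th diagonal entry of $X-xx^\top$ vanishes, so $X_i=x_ix$. For such an $i$, conditions~\eqref{eq:up} and~\eqref{eq:down} require at most that $x\in K$. This gives the following.

\begin{property}\label{pr:section}
On packing sets, both operators commute with taking sections.
\end{property}

\subsection{Linear relaxations of the SSP}

Let $\STAB(G)$ be the stable set polytope of $G$ and $\Gamma(i)$ the set of neighbors of $i$. The formulations in~\cite{BRS} are the following packing polytopes. The polytope $\FRAC(G)$ is given by the edge inequalities, $\QSTAB(G)$ by all clique inequalities, and $\QSTAB(G,\mathcal C)$ by those of a family $\mathcal{C}$ of cliques covering the edges. The polytopes $\NOD(G,\cdot)$ are given by the nodal inequalities
$$\sum_{j\in\Gamma(i)}x_j+r_ix_i\le r_i,\qquad\text{with coefficients } r_i\ge\alpha(G[\Gamma(i)]).$$
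For each of these polytopes $P$, the set $N_+(P)$ lies in the theta body and hence in $\QSTAB(G)$~\cite{BRS,GLS}. If $G$ is perfect, then $\QSTAB(G)=\STAB(G)$~\cite{GLS}.

\section{Upper bounds on the loss}\label{sec:upper}

For a lifting $Z$ of a point $z$, the linearization of $(1-z_i)(1-a^\top z)$ is
$$s_Z(i,a)=1-z_i-a^\top z+a^\top Z_i .$$
If these quantities are only slightly negative, scaling repairs all of them at once.

\begin{lemma}\label{lem:repair}
Let $L$ be a packing set and $Z$ a lifting of $z$ with $Z_i\in z_iL$ for all $i$. If $\gamma\ge0$ and $s_Z(i,a)\ge-\gamma$ for all $i$ and all $a\in L^*$, then $z/(1+\gamma)\in N_+(L)$.
\end{lemma}
\begin{proof}
Let $t=1/(1+\gamma)$. Then $tZ$ is a lifting of $tz$ that satisfies~\eqref{eq:up} for $L$. We have $z-Z_i\ge0$, because $Z_j\in z_jL$ gives $Z_{ij}\le z_j$. Finally, $s_{tZ}(i,a)=1-t+t\,s_Z(i,a)\ge0$. Hence~\eqref{eq:down} holds too.
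\end{proof}

The next lemma bounds the violation. Its matrix $Z$ describes the effect of keeping each variable independently with probability $\rho$. The violation then decreases like $\rho^2$, and this is the source of the square root in~\eqref{eq:main}.

\begin{lemma}\label{lem:violation}
Let $X$ be a lifting of $x$, let $0<\rho\le1$, and put
$$z=\rho x,\qquad Z=\rho^2X+\rho(1-\rho)\Diag(x).$$
Then $Z$ is a lifting of $z$. If $L$ is a packing set and $Z_i\in z_iL$ for all $i$, then
$$s_Z(i,a)\ge-\rho^2\min\{1/8,\ x_i/4\}\qquad\text{for all $i$ and all } a\in L^*.$$
\end{lemma}
\begin{proof}
Let $\Sigma=X-xx^\top$. Then $Z-zz^\top=\rho^2\Sigma+\rho(1-\rho)\Diag(x)\succeq0$, and $Z$ has diagonal $z$. Put $m=a^\top z$. As in~\eqref{eq:square}, $a^\top Za\le m$. Hence $0\le \rho^2a^\top\Sigma a\le m(1-m)$. By $a\ge0$ and the Cauchy--Schwarz inequality for $\Sigma$,
\begin{align*}
s_Z(i,a)&=(1-z_i)(1-m)+\big((Z-zz^\top)a\big)_i\\
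&\ge(1-\rho x_i)(1-m)-\rho\sqrt{x_i(1-x_i)}\sqrt{m(1-m)} .
\end{align*}
Add $\gamma=\gamma(1-m)+\gamma m$ to both sides, where $\gamma\ge 0$. The inequality of arithmetic and geometric means shows that $s_Z(i,a)+\gamma\ge0$ whenever
$$4\gamma(1-\rho x_i+\gamma)\ge\rho^2x_i(1-x_i).$$
This holds for $\gamma=\rho^2x_i/4$. For $\gamma=\rho^2/8$ it reads $2x_i^2-(2+\rho)x_i+1+\rho^2/8\ge0$, which holds because the discriminant is $4\rho-4\le0$.
\end{proof}

For $\rho=1$ and a unit vector $a$, the constant $1/8$ is familiar: it underlies the ratio $9/8$ of the semidefinite max-cut relaxation on a triangle.

\subsection{One round}

Taking $\rho=1$ in the two lemmas gives our first result.

\begin{theorem}\label{th:one}
Let $K$ be a packing set and $x\in\Nup(K)$. Then $x/(1+\gamma)\in N_+(K)$ for $\gamma=\min\{1/8,\ \|x\|_\infty/4\}$. In particular, $\Nup(K)\subseteq\frac98N_+(K)$.
\end{theorem}

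The constant cannot be improved.

\begin{example}\label{ex:sharp}
Let $K=\{x\in[0,1]^2:x_1+x_2\le3/2\}$. The point $(3/4,3/4)$ belongs to $\Nup(K)$, with $X_{12}=3/8$. For a point of $N_+(K)$, condition~\eqref{eq:up} gives $X_{12}\le(x_1+x_2)/4$, and~\eqref{eq:down} gives $x_1+x_2\le1+X_{12}$. Hence $x_1+x_2\le4/3=\frac89\cdot\frac32$.
\end{example}

For every formulation in~\cite{BRS}, every graph and all non-negative weights, the products with $1-x_i$ can therefore lower the bound by at most one ninth. If the one-sided relaxation has an optimal solution with small coordinates, they can do much less. This agrees with the DIMACS experiments of~\cite{BRS} on the clique formulation. There, such products were violated only on \texttt{C125-9}, \texttt{DSJC125.1}, \texttt{MANN\_a9} and \texttt{MANN\_a27}, which are the four instances with the largest ratio of the bound to the number of vertices.

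\subsection{Several rounds}

Theorem~\ref{th:one} cannot be iterated as it stands, since the operators do not commute with scaling. We use a scaling that preserves the coordinates equal to one.

\begin{theorem}\label{th:upper}
For every packing set $K$ and every $k\ge0$,
$$\Nup^k(K)\subseteq\sqrt{1+17k/64}\cdot N_+^k(K).$$
\end{theorem}
\begin{proof}
Let $\rho*x$ be obtained from $x$ by multiplying all coordinates other than those equal to $1$ by $\rho$. Put $\rho_0=1$ and $\rho_{k+1}=\rho_k/(1+\rho_k^2/8)$. We show by induction that
\begin{equation}\label{eq:ind}
x\in\Nup^k(K)\quad\Longrightarrow\quad\rho_k*x\in N_+^k(K).
\end{equation}
This is trivial for $k=0$. Let $x\in\Nup^{k+1}(K)$, with a lifting $X$ that satisfies~\eqref{eq:up} for $\Nup^k(K)$. Let $S=\{i:x_i=1\}$, and let $L$ be the section of $N_+^k(K)$ in which the coordinates in $S$ are fixed to $1$. It is non-empty by~\eqref{eq:ind}, so it is a packing set.

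Restrict $x$ and $X$ to $[n]\setminus S$, and form $z$ and $Z$ as in Lemma~\ref{lem:violation} with $\rho=\rho_k$. If $i\notin S$ and $x_i>0$, the point $X_i/x_i$ lies in $\Nup^k(K)$ and equals $1$ on $S\cup\{i\}$. The vector $Z_i/z_i$ equals $1$ at $i$ and $\rho_kX_{ij}/x_i$ at $j\ne i$. It is thus non-negative and dominated by the restriction of $\rho_k*(X_i/x_i)$, so it belongs to $L$ by~\eqref{eq:ind}. If $x_i=0$, then $Z_i=0$. Lemmas~\ref{lem:repair} and~\ref{lem:violation} now give $z/(1+\rho_k^2/8)\in N_+(L)$. By Property~\ref{pr:section}, this means that $\rho_{k+1}*x\in N_+^{k+1}(K)$.

Since $\rho_kx\le\rho_k*x$, we obtain $\rho_k\Nup^k(K)\subseteq N_+^k(K)$. Finally,
$$\rho_{k+1}^{-2}=\rho_k^{-2}+\frac14+\frac{\rho_k^2}{64}\le\rho_k^{-2}+\frac{17}{64},$$
so $\rho_k^{-2}\le 1+17k/64$.
\end{proof}

Consequently, a proof of an integrality gap for $k$ rounds of $N_+(\cdot)$ on a packing problem may ignore~\eqref{eq:down} altogether, at the cost of a factor $O(\sqrt k)$.

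\section{A matching lower bound}\label{sec:lower}

This section proves the following theorem. It gives the lower bound in~\eqref{eq:main}, which is trivial for $k<4$.

\begin{theorem}\label{th:lower}
For all integers $k\ge4$ and $r\ge1$ there is a packing polytope $P\subseteq[0,1]^V$ such that $\frac1{48}e\in\Nup^r(P)$, while $\bar x(V)\le7/\sqrt k$ for all $x\in N_+^k(P)$.
\end{theorem}

The polytope is built from nested regular digraphs. The operator $N_+(\cdot)$ multiplies a bound on the out-neighborhood of $i$ by $x_i$ and a bound on the in-neighborhood of $l$ by $1-x_l$. When these products are summed, the quadratic terms cancel. To show that $\Nup(\cdot)$ cannot imitate this, we construct a family of points that is closed under conditioning on $x_i=1$. The use of such families on locally tree-like graphs follows the lower bounds for the linear operator in~\cite{ABLT,STT}.

Throughout the section we fix
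$$\delta=1/\sqrt k\le 1/2,\qquad R=\lceil5/\delta\rceil,\qquad n_0=\lceil2r/\delta\rceil,\qquad\eta=\min\{\delta,1/r\},$$
and an integer $d\ge2$ with $(1-\delta)^{d/2}\le\eta$. Paths, cycles and distances in a digraph refer to its underlying undirected graph.

\subsection{The digraphs}

For $t=0,\dots,k$ we define a finite set $V_t$ and a random vector $\sigma^t\in\{\pm1\}^{V_t}$. For $t\ge1$ we also define a digraph $D_t$ on $V_t$. The set $V_0$ has $n_0$ elements, and $\sigma^0$ is uniformly distributed.

Let $t\ge1$ and $n=|V_{t-1}|$. Finite regular graphs of any degree and arbitrarily large girth exist~\cite{ES}. Take a $2n$-regular graph of girth greater than $2d+6$ and orient it along Euler tours. This gives a digraph $\hat D$ with all in-degrees and out-degrees equal to $n$. At each vertex, label the entering arcs bijectively by $V_{t-1}$.

Now consider the digraph whose vertices are the pairs $(v,F)$, where $v$ is a vertex and $F$ a set of arcs of $\hat D$. For each arc $f=(v,w)$ of $\hat D$ and each $F$, it has an arc from $(v,F)$ to $(w,F\triangle\{f\})$, with the label of $f$. Let $D_t$ be one of its connected components. This is the $\mathbb Z/2$-homology cover of $\hat D$. We borrow it from Arzhantseva, Guentner and \v{S}pakula~\cite{AGS} and Ostrovskii~\cite{Os}, who used it to embed graphs of large girth. Being a cover, $D_t$ has in-degrees and out-degrees $n$ and girth greater than $2d+6$.

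Next we give the arcs of $\hat D$ random signs $s_f$. Independently for each vertex $w$ of $\hat D$, draw a copy of $\sigma^{t-1}$. Each arc $f$ entering $w$ independently receives the sign $-1$ with probability $\delta$, and otherwise the sign of its label in that copy. Put
$$\sigma^t_{(v,F)}=\prod_{f\in F}s_f,\qquad\text{and, for all } t\ge0,\qquad C_t(u,l)=\mathbb E[\sigma^t_u\sigma^t_l].$$
The matrix $C_t$ is PSD with unit diagonal, and $C_0$ is the identity.

\begin{lemma}\label{lem:corr}
All entries of $C_t$ lie in $[-\delta,1]$. Moreover, let $t\ge1$ and let $u\ne l$ be vertices of $D_t$.
\begin{enumerate}
\item[(a)] If their distance exceeds $d$, then $|C_t(u,l)|\le\eta$.
\item[(b)] Otherwise, $C_t(u,l)$ is a product with one factor for each vertex that is the head of an arc of the shortest $u$--$l$ path. The factor is $-\delta$ for the head of one such arc. It is $\delta^2+(1-\delta)^2C_{t-1}(u',l')$ for the head of two such arcs, with labels $u'$ and $l'$.
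\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=(v,F)$, $l=(v',F')$ and $T=F\triangle F'$. Then $C_t(u,l)=\mathbb E\prod_{f\in T}s_f$, and this expectation factors over the heads of the arcs in $T$.

In case (b), the shortest path projects to a non-backtracking walk in $\hat D$ of length at most $d$. By the girth condition this walk is a path, and its arc set is $T$. A direct computation gives the stated factors, provided that the coordinates of $\sigma^{t-1}$ have mean zero. We ensure this by multiplying each $\sigma^t$, once it is defined, by one independent uniform sign. This does not change $C_t$.

In case (a), $T$ is the set of arcs used an odd number of times by the projection of a $u$--$l$ path. Its vertices of odd degree are therefore $v$ and $v'$ if these differ, and there are none otherwise. If $T$ contains no cycle, it is a $v$--$v'$ path, which lifts to a $u$--$l$ path. So in any case $T$ contains a path or a cycle with more than $d$ arcs, and its arcs have more than $d/2$ distinct heads. Fix such a head $w$ and an arc $f\in T$ entering it. Given the copy of $\sigma^{t-1}$ at $w$ and the signs of the other arcs, the mean of $s_f$ is $-1$ or $1-2\delta$, each with probability $1/2$. The factor of $w$ thus has absolute value at most $1-\delta$, which proves (a).

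The first assertion follows by induction, since $\eta\le\delta$ and the interval $[-\delta,1]$ is closed under products and under $c\mapsto\delta^2+(1-\delta)^2c$.
\end{proof}

\subsection{The polytope $P$ and relaxation $N_+^k(P)$}

We define a rooted tree, whose nodes are called \emph{blocks}. A block $B$ is a subset of $V=V_k$, together with a \emph{height} $t=\hgt B$, an identification of $B$ with $V_t$, and a set $\kappa(B)\subseteq V\setminus B$ of \emph{keys}. Through the identification, $B$ carries a copy $C_B$ of $C_t$ and, if $t\ge1$, a copy of $D_t$.

The root is $V$, with height $k$ and no keys. A block $B$ of height $t\ge1$ has two children of height $t-1$ for each $j\in B$:
\begin{itemize}
\item the in-neighborhood $\Gamma_B^-(j)$, identified with $V_{t-1}$ by the arc labels, with keys $\kappa(B)$;
\item the out-neighborhood $\Gamma_B^+(j)$, identified with $V_{t-1}$ arbitrarily, with keys $\kappa(B)\cup\{j\}$.
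\end{itemize}
Every block has at least $n_0$ vertices. The polytope of Theorem~\ref{th:lower} is
$$P=\Big\{x\in[0,1]^V:\ \bar x(Z)+\sum_{j\in\kappa(Z)}x_j\le R+\delta\ \text{ for every block $Z$ with } |\kappa(Z)|=R\Big\}.$$

\begin{lemma}\label{lem:twosided}
Let $B$ be a block of height $t$ with $m\le R$ keys. If $x\in N_+^t(P)$ equals $1$ on $\kappa(B)$, then
$$\bar x(B)\le\delta+\frac{R-m}{t+1}.$$
\end{lemma}
\begin{proof}
For $m=R$ this follows from the definition of $P$. For $m<R$ and $t=0$ it is trivial. Otherwise, let $X$ be a lifting of $x$ that satisfies~\eqref{eq:up} and~\eqref{eq:down} for $N_+^{t-1}(P)$. Put $c=\delta+(R-m)/t$ and $n=|V_{t-1}|$. Whenever they are defined, the point $X_i/x_i$ equals $1$ on $\kappa(B)\cup\{i\}$, and the point $(x-X_l)/(1-x_l)$ equals $1$ on $\kappa(B)$. By induction on $t$, for all $i,l\in B$,
$$\frac1n\sum_{l'\in\Gamma_B^+(i)}X_{il'}\le\Big(c-\frac1t\Big)x_i,\qquad\quad\frac1n\sum_{i'\in\Gamma_B^-(l)}(x_{i'}-X_{i'l})\le c\,(1-x_l).$$
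Sum these inequalities over $i\in B$ and $l\in B$. The entries of $X$ cancel, leaving $\bar x(B)\le c-\bar x(B)/t$. Thus $\bar x(B)\le ct/(t+1)$, which implies the claim.
\end{proof}

For the root, Lemma~\ref{lem:twosided} gives $\bar x(V)\le\delta+(5\sqrt k+1)/k\le7/\sqrt k$ on $N_+^k(P)$. This is the second assertion of Theorem~\ref{th:lower}.

\subsection{A block seen from one of its vertices}

We write $Z\below B$ if $Z$ is reached from $B$ by passing to in-neighborhoods zero or more times. In that case $\kappa(Z)=\kappa(B)$. A \emph{star} is a pair $(Z,j)$ with $\hgt Z\ge1$ and $j\in Z$. Its \emph{center} is $j$, and its \emph{members} are the vertices of $\Gamma_Z^+(j)$. The star is \emph{below} $B$ if $Z\below B$.

The next lemma prepares for conditioning on $x_u=1$. A vertex $l$ that is noticeably correlated with $u$ will move to a smaller block $h(l)$, so that it does not suffer the same increase again. The map $p$ takes care of the stars that these moves break apart.

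\begin{lemma}\label{lem:local}
Let $B$ be a block and $u\in B$. One can assign to each $l\in B\setminus\{u\}$ a block $h(l)\below B$ containing $l$, and to some of these $l$ a vertex $p(l)\in B\setminus\{l\}$, so that the following hold.
\begin{enumerate}
\item[(i)] $C_B(u,l)\le\delta^2\big(\hgt B-\hgt h(l)\big)+\eta$.
\item[(ii)] A vertex $l$ is a member of at most one star $(Z,u)$ below $B$. If it is, then $p(l)=u$, $\hgt h(l)=0$ and $C_B(u,l)\le3\delta^2(\hgt B-\hgt Z)-\delta$.
\item[(iii)] Every star $(Z,j)$ below $B$ is of one of two types.
\begin{enumerate}
\item[(A)] The vertex $u$ is neither the center nor a member. The map $h$ takes one value $B''$ on the center and all the members, and $Z\below B''$. The map $p$ is defined on at most one member.
\item[(B)] All members $l$, with at most one exception, satisfy $l\neq u$ and $p(l)=j$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
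We use induction on the height. If $\hgt B=0$, let $h\equiv B$ and leave $p$ undefined.

Otherwise, let $\|l\|$ denote the distance from $u$ to $l$ in the digraph of $B$. By the girth condition, a vertex $l$ with $1\le\|l\|\le d+3$ has exactly one neighbor closer to $u$, which we call its \emph{predecessor}. If $\|l\|\le d+2$, all its other neighbors are farther from $u$. In particular:
\begin{itemize}
\item[($*$)] if $\|v\|\ge d+2$, then every neighbor $l$ of $v$ has $\|l\|>d$, and at most one has $\|l\|\le d+2$.
\end{itemize}
For $1\le\|l\|\le d+2$, let $v$ be the predecessor of $l$. We define $p(l)$ and a provisional block $h_0(l)$ in three cases.
\begin{enumerate}
\item If $l\in\Gamma^+_B(v)$, put $p(l)=v$, and let $h_0(l)\below B$ be any block of height $0$ containing $l$. Such a block exists because all out-degrees are positive.
\item If $l\in B'=\Gamma_B^-(v)$ and $v$ has a predecessor $u'\in B'$, take $h_0(l)$ and $p(l)$ from the maps for $(B',u')$.
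\item If $l\in B'=\Gamma_B^-(v)$ and $v$ has no predecessor in $B'$, put $h_0(l)=B'$ and leave $p(l)$ undefined.
\end{enumerate}
For $\|l\|>d+2$, leave $p(l)$ undefined. Put $h(l)=h_0(l)$ if $\|l\|\le d$, and $h(l)=B$ otherwise.

\smallskip\noindent
(i) For $\|l\|>d$, use Lemma~\ref{lem:corr}(a). Otherwise, Lemma~\ref{lem:corr}(b) gives $C_B(u,l)=cc'$, where $c'$ is the factor of the head of the last arc of the path and $c,c'\in[-\delta,1]$. Hence $C_B(u,l)\le\max\{\delta^2,c'\}$. In cases 1 and 3, $c'=-\delta$ and $\hgt h(l)<\hgt B$. In case 2, $c'=\delta^2+(1-\delta)^2C_{B'}(u',l)$, and the induction hypothesis applies.

\smallskip\noindent
(ii) If $Z=B$, then $\|l\|=1$, case 1 applies, and $C_B(u,l)=-\delta$. Otherwise $Z\below B'=\Gamma_B^-(v)$ for a common out-neighbor $v$ of $u$ and $l$. By the girth condition, $\|l\|=2$ and $v$ is unique, so case 2 applies with $u'=u$. Since $C_{B'}(u,l)\ge-\delta$,
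$$C_B(u,l)=\delta^2+(1-\delta)^2C_{B'}(u,l)\le C_{B'}(u,l)+3\delta^2 .$$
All the assertions, including uniqueness, follow by induction.

\smallskip\noindent
(iii) First let $Z=B$. If $\|j\|\le d+1$, every member other than the predecessor of $j$ falls under case 1 with $v=j$, so the star is of type (B). If $\|j\|\ge d+2$, it is of type (A) by ($*$).

Now let $Z\below B'=\Gamma_B^-(v)$. If $\|v\|\ge d+2$, the star is again of type (A) by ($*$). So suppose that $\|v\|\le d+1$. If $v$ has no predecessor in $B'$, then all of $B'$ falls under case 3 and lies at the same distance from $u$, so the star is of type (A). Otherwise let $u'\in B'$ be the predecessor of $v$. All of $B'\setminus\{u'\}$ falls under case 2 and lies at the same distance from $u$. On this set, $p$ agrees with the corresponding map for $(B',u')$, and $h$ either does the same or is constantly $B$. The star therefore inherits its type from $(B',u')$.
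\end{proof}

\subsection{Relaxation $\Nup^r(P)$}

The coordinates of our points are controlled by the potential
$$\Phi_\tau(B)=1+3\delta^2(k-\hgt B)-\delta\,|\kappa(B)|+\tau\eta,\qquad0\le\tau\le r,$$
which satisfies $\Phi_\tau(B)\le5-\delta|\kappa(B)|$. As it may be negative, we compose it with the function
$$g(\varphi)=\begin{cases}\varphi,&\varphi\ge\delta,\\ \delta \exp(\varphi/\delta-1),&\varphi<\delta.\end{cases}$$
This function is positive, increasing, convex and differentiable, with $g'\le1$ and $g'/g\le1/\delta$.

A \emph{state of age $\tau$}, where $0\le\tau\le r$, consists of:
\begin{itemize}
\item a set $S\subseteq V$ with $|S|=\tau$, and a point $x\in[0,1]^V$ that equals $1$ on $S$;
\item for each $l\notin S$, a block $H(l)$ containing $l$, its \emph{home};
\item for some vertices $l$, a vertex $\pi(l)\ne l$, the \emph{parent} of $l$.
\end{itemize}
Put $b_l=2$ if $l$ has a parent and $x_{\pi(l)}=0$, and $b_l=1$ otherwise. Call a block $Z$ \emph{live} if $\kappa(Z)\subseteq S$ and $x$ is positive on more than $r$ vertices of $Z$. A state must satisfy four conditions.
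\begin{enumerate}
\item[(S1)] $x_l\le\frac1{48}\,b_l\,g\big(\Phi_\tau(H(l))\big)$ for all $l\notin S$.
\item[(S2)] If one of $l$ and $\pi(l)$ lies in $S$, then $x$ vanishes on the other.
\item[(S3)] If $Z$ is live, then $|\kappa(H(l))|\ge|\kappa(Z)|$ for all $l\in Z\setminus S$.
\item[(S4)] If $Z$ is live, then every star $(Z,j)$ with $j\notin S$ is intact or attached. It is \emph{intact} if its center and members lie outside $S$ and have a common home $B$ with $Z\below B$, and at most $\tau$ members have a parent. It is \emph{attached} if all but at most $\tau$ members have parent $j$.
\end{enumerate}
The point $x=\frac1{48}e$, with $S=\emptyset$, all homes equal to the root and no parents, is a state of age $0$.

\begin{lemma}\label{lem:inP}
The point $x$ of every state belongs to $P$.
\end{lemma}
\begin{proof}
By (S1), $x_l\le10/48<1/4$ for $l\notin S$. Let $Z$ have $R$ keys, and note that $r/|Z|\le\delta/2\le1/4$. If some key of $Z$ is not in $S$, the left-hand side of its inequality is at most $1/2+(R-1)+1/4$. Otherwise we must show that $\bar x(Z)\le\delta$. If $Z$ is not live, then $\bar x(Z)\le r/|Z|$. If it is live, then (S3) gives $\Phi_\tau(H(l))\le5-\delta R\le0$ for $l\in Z\setminus S$. Hence $x_l\le\delta/24$ for these $l$, and $\bar x(Z)\le\delta/24+\delta/2$.
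\end{proof}

\begin{lemma}\label{lem:step}
The point $x$ of a state of age $\tau<r$ has a lifting $X$ such that, for every $i\notin S$ with $x_i>0$, the vector $X_i/x_i$ is the point of a state of age $\tau+1$.
\end{lemma}
\begin{proof}
\emph{The lifting.} Let $U=\{l\notin S:x_l>0\}$. For $i,l\in U$ put
$$W^1_{il}=\begin{cases}1+\dfrac{g'(\Phi_\tau(B))}{g(\Phi_\tau(B))}\,C_B(i,l),&\text{if } H(i)=H(l)=B,\\[2mm] 1,&\text{if } H(i)\ne H(l).\end{cases}$$
Then $W^1-J\succeq0$, and $W^1\ge0$ entrywise by Lemma~\ref{lem:corr}.

Let $\beta_l$, for $l\in U$, be independent uniform bits. Put $\xi_l=4\beta_l(1-\beta_{\pi(l)})$ if $l$ has a parent in $U$, and $\xi_l=2\beta_l$ otherwise. Let $W^2_{il}=\mathbb E[\xi_i\xi_l]$. Since $\mathbb E\xi_l=1$, we have $W^2-J\succeq0$. Moreover $W^2_{ll}\le4$, and for $i\ne l$,
$$W^2_{il}=\begin{cases}0,&\text{if }\pi(i)=l\text{ or }\pi(l)=i,\\2,&\text{if }\pi(i)=\pi(l)\in U,\\1,&\text{otherwise.}\end{cases}$$

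Let $W=W^1\circ W^2$ be the entrywise product. By the Schur product theorem,
$$W-J=(W^1-J)\circ(W^2-J)+(W^1-J)+(W^2-J)\succeq0 .$$
With $\varphi=\Phi_\tau(H(l))\le5$, condition (S1) gives $x_lW_{ll}\le\frac8{48}\big(g(\varphi)+g'(\varphi)\big)\le1$. Put $X_{ll}=x_l$ for all $l$. For $i\neq l$, put $X_{il}=x_ix_lW_{il}$ if $i,l\in U$, and $X_{il}=x_ix_l$ otherwise. The matrix $X-xx^\top$ vanishes outside $U\times U$. On $U\times U$ it equals $\Diag(x)(W-J)\Diag(x)$ plus a non-negative diagonal matrix. So $X$ is a lifting of $x$.

\smallskip\noindent
\emph{The new state.} Fix $i\in U$, and let $x'=X_i/x_i$ and $S'=S\cup\{i\}$. Then $x'\ge0$, it equals $1$ on $S'$, and it vanishes wherever $x$ does. Let $B=H(i)$, and take $h$ and $p$ from Lemma~\ref{lem:local} for $(B,i)$. For each $l\notin S'$ with $H(l)=B$ we make two changes.
\begin{itemize}
\item If $l$ is a member of a star $(Z,i)$ below $B$, its new home is $\Gamma_Z^+(i)$. Otherwise its new home is $h(l)$.
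\item If $l$ has no parent, and $p(l)$ is defined and not in $S'$, then $p(l)$ becomes the parent of $l$.
\end{itemize}
All other homes and parents are kept. We write $H'$ and $b'$ for the new data.

\smallskip\noindent
\emph{Condition (S1).} Only $l\in U\setminus\{i\}$ needs attention, and then $x'_l=x_lW^1_{il}W^2_{il}$. We have $b_lW^2_{il}\le b'_l$. Indeed, $b_l\le b'_l$ always holds. If $W^2_{il}=2$, the common parent $j$ of $i$ and $l$ has $x_j>0$ and $x'_j=0$, so $b_l=1$ and $b'_l=2$.

This settles the case $H(l)\ne B$, in which $W^1_{il}=1$. If $H(l)=B$, put $\varphi=\Phi_\tau(B)$. By the convexity of $g$ and Lemma~\ref{lem:local}(i) and (ii),
$$g(\varphi)W^1_{il}=g(\varphi)+g'(\varphi)C_B(i,l)\le g\big(\varphi+C_B(i,l)\big)\le g\big(\Phi_{\tau+1}(H'(l))\big).$$
Hence (S1) holds. In particular, $x'\le e$.

\smallskip\noindent
\emph{Condition (S2).} A new parent--child pair avoids $S'$. An old pair that meets $S$ keeps its zero. If an old pair contains $i$, its other vertex $l$ is not in $S$, because $x_i>0$. Then $x_l=0$ or $W^2_{il}=0$, and so $x'_l=0$.

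\smallskip\noindent
\emph{Conditions (S3) and (S4).} Let $Z$ be live in the new state.

Suppose first that $i\notin\kappa(Z)$. Then $Z$ was live before. Condition (S3) persists, because homes only move to descendants. Consider a star $(Z,j)$ with $j\notin S'$. If it was attached, it remains so. If it was intact with a home other than $B$, it does not contain $i$ and is unaffected. If it was intact with home $B$, apply Lemma~\ref{lem:local}(iii).
\begin{itemize}
\item For type (A), the common value $B''$ of $h$ has positive height. By Lemma~\ref{lem:local}(ii), neither the center nor any member is a member of a star below $B$ centered at $i$. So all of them get the home $B''$. At most one member acquires a parent, and the star remains intact.
\item For type (B), all but at most $\tau+1$ members had no parent and now get the parent $j$. The star becomes attached.
\end{itemize}

Suppose now that $i\in\kappa(Z)$. Then $Z$ equals or descends from a block $Z_1=\Gamma^+_{Z_0}(i)$, where $Z_0$ was live before. If the star $(Z_0,i)$ had been attached, then by (S2) for the new state, $x'$ would be positive on at most $\tau$ vertices of $Z_1\supseteq Z$. This contradicts the assumption that $Z$ is live. So the star was intact, with home $B$, and $Z_1\cap S'=\emptyset$. Any key acquired between $Z_1$ and $Z$ would lie in $Z_1\cap S'$, hence $Z\below Z_1$. Every vertex $l\in Z_1$ has the new home $Z_1$, which gives (S3). None of these vertices acquires a parent, because $p(l)=i\in S'$. Thus at most $\tau$ of them have a parent, and every star $(Z,j)$ is intact.
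\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We show by induction on $q$ that the point $x$ of every state of age at most $r-q$ lies in $\Nup^q(P)$. For $q=0$ this is Lemma~\ref{lem:inP}. For $q\ge1$, take the lifting of Lemma~\ref{lem:step}. If $x_i=0$, then $X_i=0$. If $i\in S$, then $X_i=x$. For every other $i$, the vector $X_i/x_i$ is the point of a state of age at most $r-q+1$. By induction, $X_i\in x_i\Nup^{q-1}(P)$ in all cases.

The state of age $0$ now gives $\frac1{48}e\in\Nup^r(P)$. The bound on $N_+^k(P)$ was derived from Lemma~\ref{lem:twosided}.
\end{proof}

\section{Comparison of ranks for the SSP}\label{sec:rank}

A small loss in the bound does not mean that the multipliers $1-x_i$ are redundant for the SSP. Let $G\ominus i$ be obtained from $G$ by deleting $i$ and its neighbors. Fixing $x_i$ to $1$ and the neighbors of $i$ to $0$ turns $\QSTAB(G)$ into $\QSTAB(G\ominus i)$, and $\alpha(G\ominus i)<\alpha(G)$. As in~\cite{LS}, induction on $\alpha(G)$ with Lemma~\ref{lem:contraction} and Property~\ref{pr:section} gives
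\begin{equation}\label{eq:alpha}
\Nup^{\alpha(G)-1}(\QSTAB(G))=\STAB(G).
\end{equation}
All of these rounds may be needed even when a single round of $N_+(\cdot)$ is enough.

For $m\ge2$, let $G_m$ have the $m^2+1$ vertices $z_{pq}$, $y_p$ and $v$, where $p\in[m]$ and $q\in[m-1]$. Each row $\{y_p,z_{p1},\dots,z_{p,m-1}\}$ and each column $\{z_{1q},\dots,z_{mq}\}$ is a clique, $v$ is adjacent to every $y_p$, and there are no other edges. Then $\alpha(G_m)=m$, the graph $G_2$ is the $5$-hole, and $G_m\ominus z_{pq}$ is a copy of $G_{m-1}$ for $m\ge3$.

\begin{theorem}\label{th:rank}
For every $m\ge2$ we have $N_+(\QSTAB(G_m))=\STAB(G_m)$, while $\Nup^{m-2}(\QSTAB(G_m))$ contains a point $x$ with $e^\top x>m$. Hence the one-sided operator needs exactly $\alpha(G_m)-1$ rounds.
\end{theorem}
\begin{proof}
The graph $G_m-v$ is the line graph of a bipartite graph, so it is perfect. Therefore the faces $x_v=0$ and $x_v=1$ of $\QSTAB(G_m)$ are integral. By~\eqref{eq:up} and~\eqref{eq:down}, every $x=X_v+(x-X_v)$ in $N_+(\QSTAB(G_m))$ lies in their convex hull. This proves the first assertion.

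The \emph{type} of a point $x$ is the triple $\big(\sum x_{z_{pq}},\sum x_{y_p},x_v\big)$. Call $x$ \emph{symmetric} if it is invariant under permuting rows and permuting columns. A symmetric point is determined by its type. We find a symmetric point $x$ as required by induction on $m$. For $m=2$, take $x=\frac12e$.

Let $\mu_1,\dots,\mu_5$ be the uniform distributions on the incidence vectors of the stable sets of types
$$(m-1,1,0),\quad(m-2,2,0),\quad(m-1,0,1),\quad(m-1,0,0),\quad(m-2,0,0),$$
respectively. Their means $w^1,\dots,w^5$ are the symmetric points of these types. For $m\ge3$ and $M\ge5$, consider the signed measure
$$\mu=M(\mu_1+\mu_2+\mu_3)+\mu_3-\mu_4+\tfrac13\mu_5 .$$
Let $x$ and $X$ be its first and second moments, divided by its total mass $3M+1/3$. Then $x$ is symmetric, $X$ has diagonal $x$, and $e^\top x=m+1/(9M+1)$.

To see that $X-xx^\top\succeq0$, let $\ell$ be an affine function. Since $\mu_3$ is a translate of $\mu_4$, the function $\ell$ has the same variance under both. Hence
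$$\int\ell^2\,d\mu\ \ge\ M\ell(w^1)^2+M\ell(w^2)^2+\tfrac13\ell(w^5)^2-\ell(w^4)^2 .$$
Now $w^4=w^1-\frac12w^2+\frac12w^5$ is an affine combination, and $\frac1M+\frac1{4M}+\frac34\le1$. By the Cauchy--Schwarz inequality, the right-hand side is non-negative. So $X$ is a lifting of $x$.

It remains to verify~\eqref{eq:up} for $\Nup^{m-3}(\QSTAB(G_m))$. If $i$ is $v$ or some $y_p$, no stable set in the support of $\mu_4$ contains $i$. Then $X_i\in x_i\STAB(G_m)$.

Let $i=z_{pq}$. Conditioned on containing $i$, each $\mu_s$ becomes the corresponding distribution for $G_m\ominus i=G_{m-1}$. Thus $X_i/x_i$ equals $1$ at $i$, vanishes on $\Gamma(i)$, and restricts to a symmetric point $\tilde x$ for $G_{m-1}$. Let $\Delta$ be the triangle spanned by the points $w^1,w^2,w^3$ of $G_{m-1}$. As $M\to\infty$, the point $\tilde x$ tends to a point in the relative interior of $\Delta$.

In the three-dimensional space of symmetric points, $\Delta$ spans the plane $e^\top x=m-1$. The convex set $\Nup^{m-3}(\QSTAB(G_{m-1}))$ contains $\Delta$ and the origin. By induction, it also contains a symmetric point strictly on the other side of that plane. It therefore contains a neighborhood of the limit within this space, and so it contains $\tilde x$ for large $M$. Property~\ref{pr:section} completes the induction. The last assertion follows from~\eqref{eq:alpha}.
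\end{proof}

In particular, the products of clique inequalities with $1-x_i$ already change the cardinality bound on the ten-vertex graph $G_3$. The separation extends to the compact formulations.

\begin{corollary}
Let $P$ be $\FRAC(G_m)$, any $\QSTAB(G_m,\mathcal C)$, or any $\NOD(G_m,\cdot)$. Then $N_+^2(P)=\STAB(G_m)$, while $\Nup^{m-2}(P)\ne\STAB(G_m)$.
\end{corollary}
\begin{proof}
Each neighborhood $\Gamma(i)$ in $G_m$ induces a disjoint union of cliques. Add $i$ to each of these cliques and sum their inequalities. The result is the strongest nodal inequality at $i$. Hence $N_+(P)\subseteq\QSTAB(G_m)\subseteq P$ in every case, and Theorem~\ref{th:rank} applies.
\end{proof}

\section{Conclusions}

On packing problems, the multipliers $1-x_i$ are worth a factor of exactly $9/8$ in one round and $\Theta(\sqrt k)$ in $k$ rounds, in the worst case. No number of one-sided rounds that is independent of the dimension can replace them. For a single round, Theorem~\ref{th:one} supports separating the products with $x_i$ first. The largest coordinate of the resulting solution then bounds what the remaining products can gain.

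The polytopes of Theorem~\ref{th:lower} have very large dimension, and neither they nor the polytope of Example~\ref{ex:sharp} are edge, clique or nodal formulations. For those formulations we have proved the upper bounds and the separation of ranks. Whether their loss stays bounded as $k$ grows remains open. The best constant in front of $\sqrt k$, which we have not tried to optimize, is also unknown.

\end{document}
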